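# Variational Bayes in a Random Basis: A Tight, Dimension-Free Gap for Continuous Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints make variational bounds provably tight for discrete latent variables. We prove a counterpart for continuous latent variables. Suppose the Hessian of the negative log-posterior is at most $L$, the average posterior variance per coordinate is $s^2$, and $Ls^2\le\kappa$. After a uniformly random rotation, a single affine autoregressive layer attains an expected evidence lower bound within $O(\log^2\kappa)$ of the marginal log-likelihood. The guarantee is independent of the latent dimension and the number of modes, and it requires no log-concavity. We also prove a matching $\Omega(\log^2\kappa)$ lower bound. Without the rotation, the same family can lose an amount linear in the dimension already for $\kappa=2$.

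## 1 Introduction

Deep generative models are commonly trained on a variational lower bound in place of the marginal log-likelihood. With $n$ latent variables, the error of this substitution usually grows linearly in $n$: each coordinate is slightly misfit, and the errors add.

Grover and Ermon [9], building on [8, 11], showed that randomization can prevent this for binary latent variables. They restrict the posterior by random parity constraints and then fit a mean-field approximation. At the variational optimum, the rescaled bound loses only $O(\log n)$ nats. They left two directions open: projections for continuous latent units, and variational families beyond mean-field.

This paper addresses both. We replace parity constraints with random real hyperplanes, imposed one at a time, whose offsets are drawn from Gaussians. The resulting family is one inverse autoregressive flow layer [13] in a random basis. It has an explicit density and is reparameterizable.

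One might hope to conclude from the fact that random projections look Gaussian [4, 20]. However, the variational gap is a *reverse* KL divergence. A marginal can be nearly Gaussian and still have a small *hole* where its density almost vanishes. A Gaussian occasionally falls into the hole and pays a very large penalty, and it has $n$ chances to do so. Most of our analysis concerns these holes.

Our contributions are as follows:

1. We prove that the expected gap is $O(\log^2\kappa)$ in every dimension, for every posterior with condition number at most $\kappa$ (Theorem 3.1).
2. We give an explicit construction of the variational distribution, which alternates moment matching with pruning (Algorithm 1).
3. We show that the rate $\log^2\kappa$ is optimal (Theorem 5.1) and that the rotation is necessary (Proposition 5.1).

As in [9], the guarantee concerns the optimum of the variational problem. We do not bound the time or network size needed to reach it.

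## 2 Background setup

Let $p_\theta(\mathbf x,\mathbf z)$ be a latent variable model with $\mathbf z\in\mathbb R^n$. For a distribution $\nu$ on an $m$-dimensional affine space, write $V(\nu)=\operatorname{tr}\operatorname{Cov}(\nu)$ and $s^2(\nu)=V(\nu)/m$. The standard normal density is $\gamma$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Learning based on variational inference

The evidence lower bound of a density $q$ is

$$\mathrm{ELBO}(q)=\mathbb E_q[\log p_\theta(\mathbf x,\mathbf z)-\log q(\mathbf z)]=\log p_\theta(\mathbf x)-D_{KL}\big(q\,\|\,p_\theta(\cdot|\mathbf x)\big).\tag{1}$$

The smallest value of the last term over a family is its *approximation gap* [3].

### 2.2 Learning based on autoregressive flows

Let $U$ be an orthogonal matrix with rows $u_1,\dots,u_n$, and put $y_j=\langle u_j,\mathbf z\rangle$. The family $\mathcal Q_U$ consists of the densities

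$$q(\mathbf z)=\prod_{j=1}^n\mathcal N\big(y_j;\ \mu_j(y_{<j}),\ \sigma_j^2(y_{<j})\big)\tag{2}$$

with measurable $\mu_j$ and $\sigma_j>0$. In the amortized setting these functions also receive $\mathbf x$.

## 3 Learning using random hyperplanes

### 3.1 Sequential projections

Drawing $y_1$ restricts the posterior to the hyperplane $\langle u_1,\mathbf z\rangle=y_1$, which plays the role of a hash bucket. Drawing $y_2$ restricts it again, and so on. A parity bit can be proposed uniformly, but a real offset needs a location and a scale. These are the variational parameters in (2).

### 3.2 Guarantees on the marginal log-likelihood

Call a probability density $\nu=e^{-E}$ *$L$-regular* if it has a finite second moment, $E$ is differentiable, and

$$E(x+v)\le E(x)+\langle\nabla E(x),v\rangle+\tfrac L2|v|^2\qquad\text{for all }x,v.\tag{3}$$

For twice differentiable $E$, condition (3) says $\nabla^2E\preceq LI$. No lower bound on the Hessian is imposed.

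**Assumption 3.1.** *The posterior $p=p_\theta(\cdot|\mathbf x)$ is $L$-regular and $Ls^2(p)\le\kappa$, where $\kappa\ge2$.*

**Definition 3.1.** *For Haar-distributed $U$, the projected bound is*

$$\mathcal L_\theta(\mathbf x)=\sup\ \mathbb E_U\,\mathrm{ELBO}(q_U),$$

*where the supremum is over measurable choices of $q_U\in\mathcal Q_U$.*

**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumption 3.1 and for every $n$,*

$$\log p_\theta(\mathbf x)\ \ge\ \mathcal L_\theta(\mathbf x)\ \ge\ \log p_\theta(\mathbf x)-C\log^2\kappa .$$

*Proof sketch:* The construction runs in rounds. Each round costs $O(\log\kappa)$ nats in expectation and, with constant probability, shrinks the condition number by a constant factor.

If some piece of the posterior with mass $\kappa^{-O(1)}$ has smaller variance, we commit to that piece. Otherwise, a multiscale argument shows that a random marginal has holes with probability at most $\kappa^{-C}$.

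That probability cannot be summed over $n$ steps. We therefore show that rare holes in one dimension force far more frequent holes in $O(\log\kappa)$ dimensions, which in turn force the variance to fall. Holes can thus be charged to the total decrease in log-variance, which is $O(\log\kappa)$. The full proof is in Appendices A.1–A.5.

**Corollary 3.1.**

1. *Under Assumption 3.1, with probability at least $1-\Delta$, one of $\lceil\log_2(1/\Delta)\rceil$ independent rotations has approximation gap $O(\log^2\kappa)$.*
2. *If Assumption 3.1 holds for all parameters and training points, a maximizer of the average of $\mathcal L_\theta$ has average log-likelihood within $O(\log^2\kappa)$ of the maximum.*
3. *Suppose the prior is $\mathcal N(0,I)$ and $-\nabla_{\mathbf z}^2\log p_\theta(\mathbf x|\mathbf z)\preceq\beta I$ with $\beta\ge0$. Then the gap averaged over $\mathbf x\sim p_\theta$ is $O(\log^2(2+\beta))$.*

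*Proof.* The first claim is Markov's inequality applied to the nonnegative gap. The second follows from the two sides of Theorem 3.1. For the third, take $L=1+\beta$, note that $\mathbb E_{\mathbf x}s^2\le1$, and use the concavity of $t\mapsto\log^2(e+t)$. ∎

## 4 Algorithmic framework

### 4.1 Exploration and pruning

Let $\nu$ be $L$-regular on $\mathbb R^m$, and let $u_1,\dots,u_m$ be a Haar frame. Given offsets $y_1,\dots,y_j$, let $\nu_j$ be the normalized restriction of $\nu$ to $\{x:\langle u_i,x\rangle=y_i,\ i\le j\}$. For almost all offsets it is again $L$-regular. Write $c_j$ for its mean, $s_j=s(\nu_j)$, and $\mathcal F_j=\sigma(u_i,y_i:i\le j)$.

We compare two laws for the offsets:

- Under $\mathsf P$, $y_j=\langle u_j,X\rangle$, where $X\sim\nu$ is independent of the frame.
- Under $\mathsf Q$, $y_{j+1}$ is drawn from $\mathcal N(\langle u_{j+1},c_j\rangle,s_j^2)$.

Let $\omega_j$ be the conditional density of $y_j$ under $\mathsf P$ divided by that under $\mathsf Q$. Then $R_j=\omega_1\cdots\omega_j$ equals $d\mathsf P/d\mathsf Q$ on $\mathcal F_j$. We also track

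$$a_j=\frac{\mathbb E_{\nu_j}|\Pi_jX|^2}{m-j}\ \ge\ s_j^2,$$

where $\Pi_j$ projects onto the orthogonal complement of $u_1,\dots,u_j$.

**Definition 4.1.** *Fix $\varepsilon=10^{-8}$. A density $\nu$ is $h$-spread if $V(\nu')\ge(1-\varepsilon)V(\nu)$ whenever $D_{KL}(\nu'\|\nu)\le h$. A distribution $\nu'$ violating this condition is a witness.*

Finally, $\mathrm{Prune}(\nu,c,W,d)$ denotes the density proportional to $\nu(x)e^{-d|x-c|^2/W}$. It is $(L+2d/W)$-regular.

### 4.2 Algorithm

The constants $A,B$ come from Lemmas A.3 and A.4. The integer $D$ is then chosen sufficiently large, and $C_0$ larger still. The regularity constant $L$ is updated at each rescaling and pruning. To *finish* means to draw all remaining coordinates from the isotropic Gaussian of Lemma A.1(d).

---

**Algorithm 1** Sampling from $q_U$.

Start with $\mu$ equal to the posterior, and repeat the following round.

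1. Let $m$ be the dimension of $\mu$. Set
$$\lambda=C_0+\log(Ls^2(\mu)),\quad k=\lceil2\lambda\rceil,\quad h=(A+B)k,\quad d=Dk,\quad m_*=D^2k.$$
If $m\le m_*$, finish with $\mu$.
2. Shift and rescale so that $\mu$ has mean $0$ and $s(\mu)=1$. Set $\nu=\mathrm{Prune}(\mu,0,m,d)$.
3. Draw offsets from $\mathsf Q$ along the unused rows of $U$. Stop at the first time $j=\tau\ge0$ at which one of the following holds:
   - **(E)** $m-j=m_*$;
   - **(S)** $s_j^2\le1-\varepsilon$, or $\nu_j$ is not $h$-spread;
   - **(F)** $R_j\le1/2$, or $a_j>2$.
4. If (E) holds, finish with $\nu_\tau$. Otherwise, if $\nu_\tau$ has a witness with mean $c$, set $\mu=\mathrm{Prune}(\nu_\tau,c,(1-\varepsilon)V(\nu_\tau),d)$. If it has no witness, set $\mu=\nu_\tau$.

---

Every coordinate is Gaussian given the earlier ones, so the output law belongs to $\mathcal Q_U$. Pruning only affects the means and variances of later coordinates. No sample is rejected.

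## 5 Worst-case evaluation

A single Gaussian always achieves a gap of at most $\frac n2\log(e\kappa)$, by Lemma A.1(d). Autoregression alone does not remove the factor $n$.

**Proposition 5.1.** *For every fixed $U$, some posterior with $\kappa=2$ has gap at least $cn$ for all $q\in\mathcal Q_U$. This includes all full-covariance Gaussians.*

*Proof.* Let the $y_j$ be independent with density $\rho=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, so that $L=1$ and $s^2=2$. By the chain rule, the gap is at least $n\inf_{\mu,\sigma}D_{KL}(\mathcal N(\mu,\sigma^2)\|\rho)$. The infimum is positive because $\rho$ is not a total variation limit of Gaussians. ∎

**Theorem 5.1.** *For all sufficiently large $\kappa$ and all $n$, some posterior satisfying Assumption 3.1 has*

$$\log p_\theta(\mathbf x)-\mathcal L_\theta(\mathbf x)\ \ge\ c\min\{n,\log^2\kappa\}.$$

*Proof sketch:* Take a slightly smoothed box whose side lengths halve every $c\log\kappa$ coordinates. Each conditional in a random basis has a wall within a small multiple of $\sqrt{\log\kappa}$ times its natural scale. A Gaussian must shrink to avoid the wall, which costs a constant per coordinate. The range of scales has room for order $\log^2\kappa$ coordinates. See Appendix A.6.

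Hence the worst-case gap is $\Theta(\log^2\kappa)$ whenever $n\ge\log^2\kappa$.

## 6 Discussion and related work

The guarantees in [8, 9, 11] rely on pairwise independent hashing and on point masses in the variational family. Neither is available here. Real hyperplanes correlate nearby points, and a point mass has ELBO $-\infty$.

A single affine autoregressive layer is not a universal approximator [12]. Koehler, Mehta and Risteski [15] prove Wasserstein universality for affine couplings, which does not control the ELBO. Random rotations also appear in iterative Gaussianization and rotated mean-field inference, where rates are derived for Gaussian targets [2, 5].

The closest probabilistic results are those of Reeves [18] and Reeves and Pfister [19]. The first bounds the forward KL divergence of noisy random projections from a Gaussian. The second shows, for i.i.d. signals, that the total non-Gaussianity of successive noisy measurements is $O(n^{1-r})$ for some $r>0$. The idea of charging non-Gaussianity to a monotone quantity comes from [19]. Forward bounds of this kind do not control the penalty for holes.

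Several other ideas in the proof have earlier sources. Inequality (4) is an averaged, one-sided form of Dupin's curvature formula for the surface of buoyancy [6]. Lemma A.3 is related to the add-one-constraint estimates for perceptrons of Talagrand [21] and Nakajima and Sun [16]; here the slabs must be exponentially thin. Lemma A.4 follows Klartag and Regev [14] in combining hypercontractivity with the spectrum of a Radon transform. The width estimate in Appendix A.6 adapts a calculation from randomized low-rank approximation [10].

Our constants are large and have not been optimized. It remains open which models admit small inference networks attaining the bound, and whether a learned rotation improves the worst-case rate.

## References

[1] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.

[2] Y. Chen and S. Liu. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732.

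[3] C. Cremer, X. Li, and D. Duvenaud. Inference suboptimality in variational autoencoders. *ICML*, 2018.

[4] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[5] F. Draxler et al. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.

[6] C. Dupin. *Applications de géométrie et de méchanique*. 1822.

[7] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

[8] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. *ICML*, 2013.

[9] A. Grover and S. Ermon. Variational Bayes on Monte Carlo steroids. *NIPS*, 2016.

[10] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[11] L.-K. Hsu, T. Achim, and S. Ermon. Tight variational bounds via random projections and I-projections. *AISTATS*, 2016.

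[12] I. Khemakhem, R. Monti, R. Leech, and A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021.

[13] D. Kingma et al. Improving variational inference with inverse autoregressive flow. arXiv:1606.04934.

[14] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[15] F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

[16] S. Nakajima and N. Sun. Sharp threshold sequence and universality for Ising perceptron models. *SODA*, 2023.

[17] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[18] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[19] G. Reeves and H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

[20] V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.

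[21] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. II. Springer, 2011.

## A Appendix

For a unit vector $u$ and $X\sim\nu$, let $f_u$ be the density of $\langle u,X\rangle$, and let $\nu_{u,y}$ be the conditional law given $\langle u,X\rangle=y$. We write $\mathbb E[Z;H]$ for $\mathbb E[Z1_H]$.

### A.1 Consequences of regularity

**Lemma A.1.** *Let $\nu$ be $L$-regular on $\mathbb R^m$.*

*(a) $f_u\le\sqrt L$ and $Ls^2(\nu)\ge1/e$.*

*(b) $f_u(y)\ge L^{-1/2}f_u(y_0)^2e^{-L(y-y_0)^2}$ for all $y,y_0$.*

*(c) Some $\nu'$ has $V(\nu')=V(\nu_{u,y})+1/L$ and $D_{KL}(\nu'\|\nu)\le\log(\sqrt L/f_u(y))$.*

*(d) Some $c$ satisfies $D_{KL}(\mathcal N(c,I/L)\|\nu)\le\frac m2\log(eLs^2(\nu))$.*

*(e) Suppose $\nu'$ has mean $c$, $V(\nu')\le W$ and $D_{KL}(\nu'\|\nu)\le h$. Then $\hat\nu=\mathrm{Prune}(\nu,c,W,d)$ satisfies*

$$\hat\nu\le e^{h+d}\nu,\qquad\mathbb E_{\hat\nu}e^{d|X-c|^2/W}\le e^{h+d},\qquad V(\hat\nu)\le(1+h/d)W.$$

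*Proof.* (a) Exponentiating (3) and integrating over $v$ in an $r$-dimensional subspace gives $\nu(x)\le(L/2\pi)^{r/2}\int\nu(x+v)\,dv$. For the first claim, take the subspace $\mathbb Ru$ and integrate $x$ over a hyperplane. For the second, take $r=m$. The entropy of $\nu$ is then at least $\frac m2\log(2\pi/L)$, and it is at most $\frac m2\log(2\pi es^2)$.

(b) By (3), $\nu(x+tu)\nu(x-tu)\ge\nu(x)^2e^{-Lt^2}$. Cauchy–Schwarz gives the same inequality for $f_u$. Now apply (a).

(c) Add $\mathcal N(0,1/L)$ noise in direction $u$ to $\nu_{u,y}$. For $x$ in the hyperplane, (3) gives

$$\log\frac{\nu'}{\nu}(x+tu)\le\log\frac{\sqrt L}{f_u(y)}+t\,\partial_uE(x).$$

The last term averages to zero over $t$.

(d) For $c\sim\nu$, (3) bounds the expected divergence by $\mathbb E_\nu E+\frac m2-\frac m2\log(2\pi e/L)$. Apply the entropy bound used in (a).

(e) By the Gibbs variational principle, the normalizing constant of $\hat\nu$ is at least $e^{-h-d}$. This proves the first two claims, and Jensen's inequality gives the third. ∎

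### A.2 Non-Gaussian marginals reduce the variance

**Lemma A.2.** *Let $\nu$ be $L$-regular on $\mathbb R^m$ with $m\ge2$. Then*

$$\mathbb E_{\mathsf P}s_1^2\le s_0^2,\qquad0\le\mathbb E_{\mathsf P}\log\omega_1\le\mathbb E_{\mathsf P}\log(s_0^2/s_1^2).$$

*For $b<m$, project $\nu$ and $\mathcal N(c_0,s_0^2I)$ onto the same uniformly random $b$-dimensional subspace. The expected KL divergence $K_b$ of the first projection from the second satisfies*

$$K_b\le b\,\mathbb E_{\mathsf P}\log(s_0^2/s_b^2).$$

*Proof.* Normalize $c_0=0$ and $s_0=1$. The first claim holds because $\mathbb E s_1^2\le\mathbb E a_1=1$.

Put $u=u_1$ and $Y=\langle u,X\rangle$. Let $\xi$ be the increasing function of $Y$ that is standard normal given $u$. Fix $r\in\mathbb R$, let $y=y(u)$ be the value of $Y$ at which $\xi=r$, and let $\alpha=\Pr(\xi>r)$. The function

$$H(v)=\min_c\big\{\alpha c+\mathbb E_X(\langle v,X\rangle-c)_+\big\}$$

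is positively homogeneous. At $v=u$ the minimizer is $c=y$, and $H(u)=\mathbb E_X[Y;\xi>r]$.

Let $w$ be a uniform unit vector orthogonal to $u$, and put $W=\langle w,X\rangle$. The joint density $\pi$ of $(Y,W)$ is positive, and it is lower semicontinuous by Fatou's lemma. Define $\psi(a,v)=(a+v)_+-a_+-v1_{a>0}$. Then $\psi\ge0$ and $\int\psi(a,v)\,da=v^2/2$. For $t>0$, substituting $c=y+t\beta$ gives

$$H(u+tw)-H(u)-t\,\mathbb E_X[W;Y>y]=t^2\min_\beta\iint\psi(a,v-\beta)\,\pi(y+ta,v)\,da\,dv.$$

Let $t\downarrow0$ along any sequence on which the minimizers converge in $[-\infty,\infty]$. By Fatou's lemma, the lower limit of the minimum is at least $\frac12f_u(y)\operatorname{Var}(W|Y=y)$. It is infinite if the minimizers diverge.

The direction of $u+tw$ is uniform. The left side therefore has mean $(\sqrt{1+t^2}-1)\,\mathbb EH(u)$ over $u,w$. A second use of Fatou's lemma yields

$$\mathbb E_u\big[f_u(y)\,s^2(\nu_{u,y})\big]\le\mathbb E[Y;\xi>r].\tag{4}$$

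Put $J=f_u(Y)/\gamma(\xi)$. Integrating (4) over $r$ and using $\mathbb EY=0$ gives $\mathbb E[Js_1^2]\le\mathbb E[Y\xi]\le1$. The second claim follows by taking expectations in

$$\log\omega_1=\log J+\tfrac12(Y^2-\xi^2)\le Js_1^2-1-\log s_1^2+\tfrac12(Y^2-\xi^2).$$

Applied to each $\nu_j$, these claims show that $s_j^2$ and $\log s_j^2$ are $\mathsf P$-supermartingales. To bound $K_b$, compare the Gaussian factors of $\mathsf Q$ with standard ones. Their quadratic terms have equal $\mathsf P$-expectation, so

$$K_b=\mathbb E\log R_b+\frac12\sum_{j<b}\mathbb E\log(1/s_j^2)\le\Big(1+\frac{b-1}2\Big)\mathbb E\log(1/s_b^2).\qquad∎$$

### A.3 Spread densities have few holes

**Lemma A.3.** *There is an absolute constant $A\ge1$ such that the following holds for all sufficiently large integers $k$. If $\nu$ is $L$-regular and $Ak$-spread, and $Ls_0^2\le e^k$, then*

$$\mathsf Q(\omega_1\le e^{-Ak})\le e^{-5k}.$$

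*Proof.* Normalize $c_0=0$ and $s_0=1$. Let $\bar\nu$ be the law of $X/\sqrt m$, so $V(\bar\nu)=1$. The constants $C$ in this proof do not depend on $A$.

**A nearly orthogonal shell.** Any set on which $\bar\nu$ has conditional total variance below $1-\varepsilon$ has mass below $e^{-Ak}$. With Markov's inequality, this shows that $S_1=\{1-2\varepsilon\le|x|^2\le1+\varepsilon\}$ has mass at least $\varepsilon/4$.

For every unit $v$, the set $S_1\cap\{\langle x,v\rangle\ge2\sqrt\varepsilon\}$ has conditional total variance at most $1-3\varepsilon$. Hence the pairs in $S_1^2$ whose cosine exceeds $\rho_0=3\sqrt\varepsilon$ in absolute value have mass at most $2e^{-Ak}$.

**Reaching a thin slab.** We claim that for fixed $|z|\le8\sqrt k$ and $g\sim\mathcal N(0,I_m)$,

$$\Pr\Big(\bar\nu\{x:|\langle g,x\rangle-z|\le e^{-k}\}<e^{-Ck}\Big)\le e^{-10k}.\tag{5}$$

Write $g=\sum_{i=1}^{2k}\delta_ig_i+4^{-k}g_*$, where $\delta_i=\sqrt3\,2^{-i}$ and the $g_i,g_*$ are independent standard Gaussian vectors. Define residuals

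$$e_i(x)=\delta_i^{-1}\Big(z-\sum_{l<i}\delta_l\langle g_l,x\rangle\Big),\qquad\text{so that}\qquad e_{i+1}=2(e_i-\langle g_i,x\rangle).$$

We construct nested sets $S_i$ and radii $r_i\ge1$, determined by $g_{<i}$, such that $|e_i|\le r_i$ on $S_i$. Start with $r_1=10\sqrt k$. At stage $i$, let

$$N(v)=\bar\nu\{x\in S_i:|e_i(x)-\langle v,x\rangle|\le1\}.$$

For standard Gaussian $v$ we have $\mathbb EN\ge\bar\nu(S_i)e^{-Cr_i^2}$. Abort the construction if this lower bound is below $e^{-Ak/2}$.

Two standard normals with correlation $\rho$ have joint density at most $(1-\rho^2)^{-1/2}e^{|\rho aa'|}\gamma(a)\gamma(a')$. The standardized values relevant to $N$ satisfy $|a|,|a'|\le3r_i$. If we have not aborted, then

$$\mathbb EN^2\le2e^{9\rho_0r_i^2}(\mathbb EN)^2+2e^{-Ak}\le4e^{9\rho_0r_i^2}(\mathbb EN)^2.$$

By Paley–Zygmund, $G=\{N\ge\mathbb EN/2\}$ has Gaussian measure $p_G\ge e^{-9\rho_0r_i^2}/16$. Gaussian isoperimetry gives

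$$\Pr\Big(\operatorname{dist}(g_i,G)>\sqrt{2\log(1/p_G)}+t\Big)\le e^{-t^2/2}.$$

Since $18\rho_0\le1/64$, there is $v\in G$ with $|g_i-v|\le r_i/8+3+t_i$, where $t_i\ge0$ has conditional tail at most $e^{-t^2/2}$. Let $S_{i+1}$ be the set defining $N(v)$. Because $|x|\le2$ on $S_1$, we may take $r_{i+1}=r_i/2+14+4t_i$.

Set the remaining $t_i$ to zero after an abort. We have $\mathbb E[e^{t_i^2/4}|g_{<i}]\le2$, so $\sum t_i^2\le52k$ except with probability $e^{-11k}$. On that event, the recursion gives $\sum r_i^2\le Ck$. All the quantities $\bar\nu(S_i)e^{-Cr_i^2}$ are then at least $e^{-Ck}$, so no abort occurs when $A$ is large.

By Markov's inequality, except with probability $e^{-11k}$, at least half the mass of $S_{2k+1}$ has $|\langle g_*,x\rangle|\le10\sqrt k$. These points satisfy $|\langle g,x\rangle-z|\le C\sqrt k\,4^{-k}\le e^{-k}$. This proves (5).

**From slabs to densities.** Write $g=\sqrt m\,\chi u$, where $u$ is uniform and independent of $\chi$. We have $\Pr(\chi\in[\frac12,2])\ge c$. Suppose that $|y|\le4\sqrt k$, that $\chi\in[\frac12,2]$, and that the slab in (5) at $z=\chi y$ has mass at least $e^{-Ck}$. Then $f_u(y_0)\ge e^{-Ck}$ for some $y_0$ within $2e^{-k}$ of $y$. For large $A$, Lemma A.1(b) gives $f_u(y)>e^{-Ak}$, and hence $\omega_1>e^{-Ak}$.

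Integrating (5) over $z$ therefore bounds $\mathsf Q(\omega_1\le e^{-Ak},\ |y_1|\le4\sqrt k)$ by $C\sqrt k\,e^{-10k}$. The remaining values of $y_1$ have probability at most $2e^{-8k}$. ∎

### A.4 Charging holes to later variance reduction

**Lemma A.4.** *There is an absolute integer $B\ge22/\varepsilon$ such that, under the hypotheses of Lemma A.3 and with $b=Bk<m$,*

$$\mathbb E_{\mathsf Q}\big[-\log\omega_1;\ \omega_1\le e^{-Ak}\big]\le C\,Ls_0^2\,b\,e^{-k}\,\mathbb E_{\mathsf P}\log(s_0^2/s_b^2).$$

*Proof.* Normalize $c_0=0$ and $s_0=1$. Let $H\subset S^{m-1}\times\mathbb R$ be the set where $\omega_1\le e^{-Ak}$. Put $\eta=\mathsf Q(H)\le e^{-5k}$, and assume $\eta>0$.

**The penalty for a hole.** Put $\sigma_u^2=\operatorname{Var}\langle u,X\rangle$. By Chebyshev's inequality, some $|y_0|\le2(1+\sigma_u)$ has $f_u(y_0)\ge c/(1+\sigma_u)$. Lemma A.1(a,b) then gives $-\log\omega_1\le CL(1+\sigma_u^2+y_1^2)$.

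In an eigenbasis of the covariance, $\sigma_u^2$ is a convex combination of the squared coordinates of $\sqrt m\,u$. Hence $\mathbb E_{\mathsf Q}e^{(\sigma_u^2+y_1^2)/4}\le2$. Jensen's inequality on $H$ gives

$$\mathbb E_{\mathsf Q}[-\log\omega_1;H]\le CL\,\eta\log(1/\eta).\tag{6}$$

**Small sets expand.** Let $\mathcal E$ be a uniform $b$-dimensional subspace. Given $\mathcal E$, independently draw a standard Gaussian $G\in\mathcal E$ and uniform unit vectors $u,u'\in\mathcal E$. Define

$$\phi(\mathcal E,G)=\Pr\big((u,\langle u,G\rangle)\in H\mid\mathcal E,G\big).$$

Then $\mathbb E\phi^2=\langle1_H,T1_H\rangle$ in $L^2(\mathsf Q)$, where $T$ is the Markov operator from $(u,\langle u,G\rangle)$ to $(u',\langle u',G\rangle)$.

Put $\rho=\langle u,u'\rangle$. A spherical harmonic of degree $i$ times a Hermite polynomial of degree $j$ is an eigenfunction of $T$, with eigenvalue $\mathbb E[P_i(\rho)\rho^j]$. Here $P_i$ is the normalized Gegenbauer polynomial, given by Laplace's formula

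$$P_i(\rho)=\mathbb E_W\big(\rho+\mathrm i\sqrt{1-\rho^2}\,W\big)^i,$$

where $W$ is a coordinate of an independent uniform point of $S^{m-2}$. Put $r=(\rho^2+(1-\rho^2)W^2)^{1/2}\le1$. All eigenvalues of total degree at least $\ell$ are bounded by $\mathbb Er^\ell$.

Take $\ell=\lfloor\frac15\log(1/\eta)\rfloor\ge k$. Since $r\le|\rho|+|W|$ and $1-r^2=(1-\rho^2)(1-W^2)$, we have

$$\mathbb Er^k\le(Ck/b)^{k/2},\qquad\mathbb E(1-r^2)^{-2}\le C,\qquad\ell r^{\ell/2}\le\frac4{1-r^2}.$$

For large $B$, Cauchy–Schwarz yields $\mathbb Er^\ell\le Ce^{-k}/\ell$.

For the low degrees, we use hypercontractivity. Multiplying the degree-$i$ component by $3^{-i/2}$ is a contraction from $L^2$ to $L^4$, both on the sphere [1] and for Gaussian measure [17]. It is therefore a contraction on their product. By Hölder's inequality, the part of $1_H$ of degree at most $\ell$ has squared norm at most $3^\ell\eta^{3/2}\le e^{-1.4\ell}\eta$. Combining the two ranges,

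$$\mathbb E\phi^2\le Ce^{-k}\eta/\log(1/\eta).\tag{7}$$

**Conclusion.** Let $F(\mathcal E,\cdot)$ be the density of the projection of $\nu$ onto $\mathcal E$, relative to the standard Gaussian. The conditional expectation of $F(\mathcal E,G)$ given $(u,\langle u,G\rangle)$ is $\omega_1$, which is at most $1/2$ on $H$. Since $(1-F)_+^2\le2(F\log F-F+1)$,

$$\eta/2\le\mathbb E[\phi\,(1-F)]\le\sqrt{2K_b\,\mathbb E\phi^2}.$$

With (7), this gives $\eta\log(1/\eta)\le Ce^{-k}K_b$. Apply (6) and Lemma A.2. ∎

### A.5 Proof of Theorem 3.1: Upper bound on the gap

The inequality $\mathcal L_\theta(\mathbf x)\le\log p_\theta(\mathbf x)$ follows from (1). For the other inequality, consider one round of Algorithm 1 with $m>m_*$. Conditionally on earlier rounds, the unused rows of $U$ form a Haar frame of the remaining space.

Work after the rescaling in step 2, so that $L=e^{\lambda-C_0}\ge1/e$, and put $b=Bk<m_*$. By Lemma A.1(e) with $\nu'=\mu$,

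$$\nu\le e^d\mu,\qquad\mathbb E_\nu e^{d(|X|^2/m-1)}\le1,\qquad s_0^2\le a_0\le1.\tag{8}$$

The density $\nu$ is $L'$-regular with $L\le L'\le(1+6/D)L\le e^{k/2}$. Lemma A.1(a) gives $\log s_j^2\ge-k$ for all $j<m$. Increasing $C_0$ makes $k$ as large as needed. Under $\mathsf P$, we let the exploration continue after $\tau$.

**Step 1: holes cost little.** For $j<\tau$, the density $\nu_j$ is $h$-spread and $s_j^2\le2$, so Lemma A.4 applies. Call step $j+1$ a *hole* if $\omega_{j+1}\le e^{-Ak}$, and set

$$\Xi_j=\mathbb E_{\mathsf Q}[-\log\omega_{j+1};\ \text{hole}\mid\mathcal F_j].$$

The conditional decrements of $\log s_j^2$ under $\mathsf P$ are nonnegative, and their expectations sum to at most $k$. Each decrement lies in at most $b$ windows of length $b$. Therefore

$$\mathbb E_{\mathsf P}\sum_{j<\tau}\Xi_j\le CL'b^2k\,e^{-k}\le e^{-k/3}.\tag{9}$$

On $\{j<\tau\}$ we have $R_j>1/2$, so the same sum has $\mathsf Q$-expectation at most $2e^{-k/3}$. If $\tau\ge1$, then $R_\tau>\omega_\tau/2$. Hence

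$$\mathbb E_{\mathsf Q}(-\log R_\tau)_+\le(A+1)k.\tag{10}$$

**Step 2: the variance barely increases.** Let $N=|\Pi_{m-m_*}X|^2/m_*$, so that $a_j=\mathbb E_{\mathsf P}[N|\mathcal F_j]$ for $j\le m-m_*$. Write $\sqrt N=\zeta\chi$ with $\zeta=|X|/\sqrt m$. Then $\chi$ is independent of $\zeta$, and $\mathbb E\chi\le1$.

The variable $\chi$ is distributed as a $\sqrt{m/m_*}$-Lipschitz function on $S^{m-1}$. Concentration on the sphere gives $\mathbb Ee^{t(\chi-1)}\le e^{t^2/m_*}$ for $t\ge0$. Using $d^2/m_*=k$, the inequality $\zeta-1\le(\zeta^2-1)/2$, and (8),

$$\mathbb Ee^{d(\sqrt N-1)}\le\mathbb Ee^{(d/2+k)(\zeta^2-1)+k}\le e^k.$$

The function $x\mapsto e^{d(\sqrt x-1)_+}$ is convex, so

$$\mathbb E_{\mathsf Q}\big[R_\tau e^{d(\sqrt{a_\tau}-1)_+}\big]=\mathbb E_{\mathsf P}\,e^{d(\sqrt{a_\tau}-1)_+}\le1+e^k.$$

Put $w=(s_\tau-1)_+$. Apply Markov's inequality under $\mathsf P$, and Jensen's inequality under $\mathsf Q$ together with (10). This gives

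$$\mathsf P(a_\tau>2)\le e^{-k},\qquad\mathbb E_{\mathsf Q}w\le(A+3)/D.\tag{11}$$

**Step 3: the variance rarely falls abruptly.** Define a *crash* as the event $\{\tau\ge1,\ s_\tau^2<1-4\varepsilon\}$. For $j<\tau$, put

$$\bar y_i=\langle u_{j+i},X-c_j\rangle/s_j,\qquad1\le i\le b.$$

Suppose step $j+1$ is not a hole and $\bar y_1^2\le b$. The distribution in Lemma A.1(c) then has divergence at most $k/2+Ak+b/2+1\le h$ from $\nu_j$. Since $\nu_j$ is $h$-spread,

$$(m-j-1)s_{j+1}^2+1/L'\ge(1-\varepsilon)(m-j)s_j^2.$$

As $1/L'\le es_j^2$ and $m_*$ is large, this implies $s_{j+1}^2\ge1-3\varepsilon$. A crash thus requires a hole, or $a_\tau>2$, or one of the events

$$J_j=\{j<\tau,\ \ \bar y_1^2>b,\ \ a_{j+1}\le2,\ \ s_{j+1}^2<1-4\varepsilon\}.$$

Condition on $\mathcal F_{j+1}$ within $J_j$. By the supermartingale property and Markov's inequality, $s_{j+b}^2\le1-\varepsilon$ has $\mathsf P$-probability at least $3\varepsilon$. Since $a_j,a_{j+1}\le2$, each $\bar y_i^2$ with $i\ge2$ has conditional mean at most $10$. Their sum exceeds $10b/\varepsilon$ with probability at most $\varepsilon$. So, with conditional probability at least $2\varepsilon$,

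$$s_{j+b}^2\le1-\varepsilon\qquad\text{and}\qquad\bar y_1^2\ge\frac\varepsilon{11}\sum_{i\le b}\bar y_i^2.\tag{12}$$

Now condition instead on $\mathcal F_j$, on $X$, and on the span of $u_{j+1},\dots,u_{j+b}$. These determine $s_{j+b}$, while $u_{j+1}$ remains uniform in that span. The second inequality of (12) then has probability at most $2e^{-\varepsilon b/22}\le2e^{-k}$. The first implies $\tau\le j+b$. Consequently

$$\sum_j\mathsf P(J_j)\le\frac{e^{-k}}\varepsilon\sum_j\mathsf P(j<\tau\le j+b)\le\frac{be^{-k}}\varepsilon.$$

The conditional $\mathsf P$-probability of a hole is at most $\Xi_j$. Combining this with (9) and (11) gives $\mathsf P(\text{crash})\le\varepsilon/k$.

**Step 4: most rounds make progress.** If $\tau=0$, then (S) holds. Otherwise, Lemma A.2 and optional stopping give

$$\mathbb E_{\mathsf P}\log R_\tau\le\mathbb E_{\mathsf P}\log(1/s_\tau^2)\le5\varepsilon+k\,\mathsf P(\text{crash})\le6\varepsilon.$$

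By Pinsker's inequality, $\mathsf P$ and $\mathsf Q$ are within $\sqrt{3\varepsilon}$ in total variation on $\mathcal F_\tau$. Hence $\mathsf Q(R_\tau\le\frac12)\le2\sqrt{3\varepsilon}$ and $\mathsf Q(a_\tau>2)\le\sqrt{3\varepsilon}+e^{-k}$. The event $\mathcal G$ that (E) or (S) holds at time $\tau$ therefore has $\mathsf Q(\mathcal G)\ge1/2$.

**Step 5: summing the rounds.** Let $\mu^+$ be the density passed to the next round or to the finishing step, and let $\lambda^+$ be its value of $\lambda$. The pruning in step 4 multiplies the regularity constant by at most $1+6/D$, by Lemma A.1(a). Lemma A.1(e) then gives

$$0\le\lambda^+\le\lambda+x,\qquad x=\frac{A+B+12}D+2\log(1+w)-\varepsilon1_{\mathcal G}.$$

For large $D$, (11) and $\log^2(1+w)\le w$ give $\mathbb E_{\mathsf Q}x\le-\varepsilon/4$ and $\mathbb E_{\mathsf Q}x^2\le2$. Since $\lambda\ge C_0-1$ is large,

$$\mathbb E_{\mathsf Q}(\lambda+x)^2\le\lambda^2-\varepsilon\lambda/4.\tag{13}$$

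Let $q$ and $q^+$ be the algorithm's densities for the remaining coordinates before and after the round. We have $\nu\le e^d\mu$ and $\mu^+\le e^{h+d}\nu_\tau$, so pointwise

$$\log\frac q\mu\le\big[2d+h+(-\log R_\tau)_+\big]+\log\frac{q^+}{\mu^+}.$$

Call the bracket the cost of the round. By (10), its expectation is at most $9D\lambda$.

Put $K=\max\{36D/\varepsilon,\,12D^2\}$. By Lemma A.1(d), finishing in step 1 costs at most $m_*\lambda\le K\lambda^2$, and finishing in step 4 costs at most $m_*\lambda^+\le K(\lambda+x)^2$. Assign potential $K\lambda^2$ to the start of a round, and potential zero after finishing. By (13), the accumulated cost plus the potential is a nonnegative supermartingale.

The algorithm terminates. A round with $\tau\ge1$ lowers the dimension, and a round with $\tau=0$ lowers $\lambda\ge C_0-1$ by at least $\varepsilon/2$. We conclude that

$$\mathbb E_UD_{KL}(q_U\|p)\le K(C_0+\log\kappa)^2\le C\log^2\kappa.\qquad∎$$

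### A.6 Proof of Theorem 5.1: Lower bound on the gap

Symbols are local to this proof. For a small absolute constant $\delta>0$, set

$$d=\lfloor\delta\log\kappa\rfloor,\qquad N=\min\{n,\lfloor\tfrac d8\log_2\kappa\rfloor\},\qquad a_l=\sqrt n\,\kappa^{3/8}2^{-l/d}.$$

Let $\mathcal K=\prod_{l\le N}[-a_l,a_l]\subset\mathbb R^N\subset\mathbb R^n$, and let $\|\cdot\|_{\mathcal K}$ be the norm on $\mathbb R^N$ with this unit ball. Let $p$ be the uniform law on $\mathcal K$ convolved with $\mathcal N(0,I_n)$. It is $1$-regular, and $s^2(p)\le1+d\kappa^{3/4}\le\kappa$.

**Reduction to $N$ dimensions.** Let $\Theta$ be the upper-left $N\times N$ block of $U$. It has the law of $\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times N$ Gaussian matrix with top square block $\Gamma_1$. The standard bounds $\mathbb E\|\Gamma\|\le2\sqrt n$ and $\Pr(\|\Gamma_1^{-1}\|>t\sqrt N)\le C/t$ [7] show that $\|\Theta^{-1}\|^2\le CnN$ with probability at least $3/4$. Work on this event.

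Under $p$, the vector $Z=\Theta^{-1}(y_1,\dots,y_N)$ is uniform on $\mathcal K$ plus independent Gaussian noise of covariance at most $CnN\,I$. Put $M=\kappa^{1/4}$. Since $a_l\ge\sqrt n\,M$, a Gaussian tail bound in one coordinate shows that the density of $Z$ satisfies

$$\tilde p(z)\le\operatorname{vol}(\mathcal K)^{-1}\exp\big(-NM(\|z\|_{\mathcal K}-1)_+^2\big).\tag{14}$$

Orthonormalize the rows of $\Theta$ to obtain $v_1,\dots,v_N$. Unconditionally, this is a Haar basis of $\mathbb R^N$. The change of coordinates is triangular. Hence, under any $q\in\mathcal Q_U$, each $\langle v_j,Z\rangle$ is Gaussian given the earlier ones.

**Each Gaussian must avoid a wall.** Define

$$w_j=\max\{\langle v_j,z\rangle:z\in\mathcal K,\ z\perp v_1,\dots,v_{j-1}\}.$$

Let $T_j\le\|Z\|_{\mathcal K}$ be the least norm of a vector sharing the first $j$ coordinates of $Z$ in this basis. Given the past, the values of coordinate $j$ with $T_j\le t$ lie in an interval of length $2tw_j$.

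Write the conditional standard deviation as $\rho w_j$. A centered interval maximizes Gaussian mass, so $T_j$ stochastically dominates $\rho|\xi|$, where $\xi$ is standard normal. Put $\rho_*=4/\sqrt{\log M}$. For $\rho\ge\rho_*$ and large $M$,

$$M\,\mathbb E(\rho|\xi|-1)_+^2\ge M(\rho/\rho_*)^2\Pr(|\xi|\ge2/\rho_*)\ge\log(\rho/\rho_*).$$

For every $\rho$, the conditional entropy minus the conditional mean of $M(T_j-1)_+^2$ is thus at most $\log(\sqrt{2\pi e}\,\rho_*w_j)$. Data processing, (14) and the chain rule give

$$D_{KL}(q\|p)\ge\sum_{j\le N}\log\frac{2a_j}{\sqrt{2\pi e}\,\rho_*w_j}.\tag{15}$$

**The widths are small.** Generate the $v_j$ by orthonormalizing independent standard Gaussian vectors $g_j$. The residual length $\chi_j$ of $g_j$ has the chi distribution with $N-j+1$ degrees of freedom. For any coefficients $\beta$,

$$\chi_jw_j\le\sum_la_l\,\Big|\Big(g_j-\sum_{i<j}\beta_ig_i\Big)_l\Big|.$$

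If $j\le d$, take $\beta=0$. Otherwise, take the least-norm $\beta$ that cancels the first $j-d$ entries. The mean of an inverse Wishart matrix gives $\mathbb E|\beta|^2=(j-d)/(d-2)$. Given $\beta$, each remaining entry has law $\mathcal N(0,1+|\beta|^2)$.

Since $\sum_{l>j-d}a_l\le C\min\{d,N\}\,a_j$, both cases give $\mathbb E[\chi_jw_j/a_j]\le C\sqrt{dN}$. By Hölder's inequality,

$$\mathbb E(w_j/a_j)^{1/4}\le\big(\mathbb E[\chi_jw_j/a_j]\big)^{1/4}\big(\mathbb E\chi_j^{-1/3}\big)^{3/4}\le C\Big(\frac{dN}{N-j+1}\Big)^{1/8}.$$

The average of this bound over $j$ is at most $Cd^{1/8}$. By Markov's inequality and the arithmetic–geometric mean inequality, the geometric mean of the $w_j/a_j$ is at most $C\sqrt d$ with probability at least $3/4$.

Both good events hold with probability at least $1/2$. On their intersection, (15) gives, for every $q\in\mathcal Q_U$,

$$D_{KL}(q\|p)\ge N\log\Big(c\sqrt{\frac{\log\kappa}d}\Big)\ge N,$$

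provided $\delta$ is small enough. The expected gap is therefore at least $N/2\ge c\min\{n,\log^2\kappa\}$. ∎
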